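\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Sample Complexity of Smooth Sparse Coding via Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn $K$ atoms in $\R^d$ by smooth sparse coding with codes of $L_1$ norm at most $\lambda$. For dictionaries whose Babel function satisfies $\mu_s(D)\le\gamma<1$, Balasubramanian, Yu and Lebanon showed that $\tilde O(dK/\epsilon^2)$ samples give uniform accuracy $\epsilon$. We show that this hypothesis can remove both $d$ and $\lambda$ from the bound. For the squared error, $\tilde O(K/\epsilon^2)$ samples suffice once $s\gtrsim\lambda^2/\epsilon$, a range that includes over-complete dictionaries. For $s=K-1$ they suffice for every $\lambda$ and $\epsilon$, with or without the square, and this is optimal up to logarithmic factors. We also analyze the objective in which a whole neighborhood shares one code, which the earlier theory does not cover. For $s=K-1$ we determine its worst-case rate up to logarithmic factors, including the dependence on the $L_1$ norm of the kernel.
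\end{abstract}

\section{Introduction}
Sparse coding represents each data point as a combination of a few atoms from a learned dictionary. Smooth sparse coding, introduced by Balasubramanian, Yu and Lebanon \cite{BYL}, asks each code to reconstruct a kernel-weighted neighborhood of the point. Their main theorem bounds the generalization error by a quantity of order $\sqrt{dK\ln(\lambda n)/n}$, uniformly over dictionaries with Babel function $\mu_s(D)\le\gamma<1$.

The factor $dK$ counts the entries of the dictionary, and the incoherence assumption does nothing to reduce it. We show that incoherence does reduce the sample complexity. The size of the gain is governed by
\begin{equation}\label{eq:nu}
\nu=\begin{cases}\gamma\lambda^2/s,& s<K-1,\\ 0,& s=K-1.\end{cases}
\end{equation}
Table~\ref{tab:rates} compares the resulting bounds with earlier ones. For $s=K-1$, which forces $K\le d$, they depend on neither $d$ nor $\lambda$. For smaller $s$ the dictionary may be over-complete, and the squared error still generalizes at rate $\tilde O(\sqrt{K/n})+O(\nu)$ in every dimension.

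\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & error & squared error\\ \hline\hline
Parameter counting \cite{BYL,VMB,GJBKS} & $dK$ & $dK$\\ \hline
Dimension-free bound \cite{MP} (no smoothing, $\lambda\ge1$) & -- & $K^2\lambda^2$\\ \hline
Theorem~\ref{thm:slow}, any $s$ & $K(\sqrt d+\nu d)$ & $K(1+\nu^2d)$\\ \hline
Theorem~\ref{thm:slow}, $s=K-1$ & $K$ & $K$\\ \hline
Lower bound, Theorem~\ref{thm:lower} ($\lambda\ge 1$, $d\ge2K+2$) & $K$ & $K$\\ \hline
\end{tabular}
\caption{An entry $U$ stands for uniform deviation $\sqrt{U/n}$, up to logarithmic factors and for fixed $\gamma$.}
\label{tab:rates}
\end{table}

A second issue concerns the smoothing. The functional analyzed in \cite{BYL} minimizes over the code \emph{inside} the kernel integral, so every neighbor receives its own code. The smooth sparse coding objective minimizes \emph{outside} the sum, and normalizes the weights using the sample. We treat both.

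The contributions of this paper are: (1) a covering number bound for incoherent dictionaries that is free of $d$ and $\lambda$, (2) generalization bounds with slow and fast rates, (3) a generalization bound for the normalized objective, valid for arbitrary bounded kernels and also for arbitrary dictionaries, and (4) lower bounds showing that the slow rate in (2) and the bound in (3) are tight up to logarithmic factors when $s=K-1$.

\section{Related work}
The analysis in \cite{BYL} builds on the covering numbers of Vainsencher, Mannor and Bruckstein \cite{VMB}, who use the Babel function to bound the $L_1$ norm of sparse codes. Later work \cite{GJBKS,LTX} extends parameter counting to other penalties and coding schemes, and retains the factor $dK$ for our problem. Maurer and Pontil \cite{MP} avoid the dimension, with a bound of order $K(\lambda+\sqrt{\ln(\lambda n)})/\sqrt n$. To our knowledge these are the best published bounds for the classes considered here. The $L_1$ bounds of \cite{VMB,GJBKS,LTX,MP} do not assume incoherence, whereas our improvement relies on it.

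Several of our tools are borrowed. We compute codes by iterative soft thresholding \cite{DDD}. Layerwise contraction for networks with $L_1$-bounded rows goes back to \cite{BM}, and was applied to unrolled soft thresholding, with a coordinatewise loss, in \cite{SARE}. We pass from Rademacher averages to uniform covers as in \cite{SST}. Our Lemma~\ref{lem:sums} is a variant of the multilevel compression scheme of Daniely and Granot \cite{DG19,DG24}, and is close in spirit to precision sampling \cite{AKO}. The new step is to recover the exact constrained reconstruction error from such a compression. The threshold that enforces the constraint depends on both the point and the dictionary, and it has to be found without paying for $\lambda$.

\section{Smooth Sparse Coding}\label{sec:setup}
\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\B$ for the unit ball of $\R^d$. The samples $X_1,\dots,X_n$ are independent with law $\PP$ on the sphere $\mathbb S^{d-1}$, and $\PP_n$ is their empirical measure. The $\sigma_i$ are independent uniform signs. The constants $c,C>0$ are absolute, and $C_\gamma$ is at most a fixed power of $2/(1-\gamma)$. For a function class $\cF$, we let $\cN_n(\cF,\epsilon)$ be the largest $\epsilon$-covering number, in the supremum norm, of its restriction to $n$ points. Centers need not belong to the class.

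Fix $K\ge2$, $1\le s\le K-1$, $0\le\gamma<1$ and $\lambda>0$. For $D\in\R^{d\times K}$ with columns $d_j$, put
\[
\mu_s(D)=\max_j\ \max_{\Lambda\not\ni j,\ |\Lambda|=s}\ \sum_{l\in\Lambda}|\ip{d_j}{d_l}|,
\qquad
\cD=\{D:\ \|d_j\|=1\text{ for all }j,\ \mu_s(D)\le\gamma\}.
\]
We assume that $\cD$ is nonempty. Let $\cD_{\rm all}$ be the set of all dictionaries with $\|d_j\|\le1$, and let $\cS_\lambda=\{\beta:\|\beta\|_1\le\lambda\}$. For $x\in\B$, let $\Pi_Dx$ be the nearest point to $x$ in the convex set $D\cS_\lambda$, and let $e_D(x)=\|x-\Pi_Dx\|$. Since $0\in D\cS_\lambda$, both $e_D(x)$ and $\|\Pi_Dx\|$ are at most $1$.

Given a nonnegative kernel $\cK_h$, a distance $\rho$ and $q\in\{1,2\}$, the smoothed reconstruction error is
\[
\cE^{(q)}_{\PP}(D)=\iint e_D(x')^q\,\cK_h(\rho(x,x'))\,d\PP(x')\,dx=\int\kappa\, e_D^q\,d\PP,
\qquad \kappa(x')=\int\cK_h(\rho(x,x'))\,dx .
\]
The case $q=1$ is the functional of \cite{BYL}. We set $|\cK_h|_1=\sup\kappa$ and assume that it is positive and finite. In \cite{BYL} the kernel norm is written as an integral against $\PP$ and occurs only inside a logarithm. Deviations of $\cE^{(q)}$ scale linearly with the kernel, so we compare the bounds under the normalization $|\cK_h|_1=1$.

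We record the parameter counting argument of \cite{VMB}, extended to the projection.

\begin{lem}\label{lem:param}
For $\delta>0$ there is a set of at most $(1+2\lambda/\delta)^{dK}$ dictionaries such that every $D\in\cD_{\rm all}$ has a $D'$ in the set with $|e_D(x)-e_{D'}(x)|\le\delta$ and $\|\Pi_Dx-\Pi_{D'}x\|^2\le2\delta$ for all $x\in\B$.
\end{lem}
\begin{proof}
Round each column to a $(\delta/\lambda)$-net of $\B$. Then $D\cS_\lambda$ and $D'\cS_\lambda$ are within Hausdorff distance $\delta$, which gives the first bound. The variational inequality for projections gives $\ip{x-\Pi_Dx}{\Pi_{D'}x-\Pi_Dx}\le\delta$. Adding the same inequality with $D$ and $D'$ exchanged gives the second.
\end{proof}

\section{Soft Thresholding for Incoherent Dictionaries}\label{sec:soft}
In this section we express the code as the limit of a contraction, and show that each coordinate of each iterate is about as simple as a linear function. Put $a=1/(1-\gamma)$. Let $S_\tau(u)=\operatorname{sign}(u)(|u|-\tau)_+$, applied coordinatewise to vectors.

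\textbf{Splitting the Gram matrix:} Let $D\in\cD$. If $s=K-1$, put $E=D^\top D-I$. Otherwise let $E$ retain only the off-diagonal entries of $D^\top D$ whose absolute value exceeds $\gamma/s$. A row has fewer than $s$ such entries, since $\mu_s(D)\le\gamma$. In both cases $E$ is symmetric and its rows have $L_1$ norm at most $\gamma$, so $\|E\|\le\gamma$. With $H=I+E$ and $\|b\|_H^2=\ip b{Hb}$, we have
\begin{equation}\label{eq:split}
\|b\|^2/a\le\|b\|_H^2\le2\|b\|^2,\qquad
\bigl|\|Db\|^2-\|b\|_H^2\bigr|\le\nu\|b\|_1^2/\lambda^2 .
\end{equation}
Fix $x\in\B$ and put $z=D^\top x$. Let $\beta$ minimize $Q(b)=\|x\|^2-2\ip zb+\|b\|_H^2$ over $\cS_\lambda$. By \eqref{eq:split} and the variational inequality,
\begin{equation}\label{eq:surrogate}
|Q(\beta)-e_D(x)^2|\le\nu,\qquad
\|D\beta-\Pi_Dx\|^2\le\|x-D\beta\|^2-e_D(x)^2\le2\nu .
\end{equation}

\textbf{Two fixed point equations:} For $\tau\ge0$, let $\beta_\tau$ minimize $Q(b)+2\tau\|b\|_1$ over $\R^K$. Let $\mathrm{Proj}$ be the Euclidean projection onto $\cS_\lambda$. Recall that $\mathrm{Proj}(v)=S_\tau v$ for the least $\tau\ge0$ with $\|S_\tau v\|_1\le\lambda$; we call this $\tau$ the \emph{projection threshold} of $v$. The optimality conditions read
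\begin{equation}\label{eq:fixed}
\beta_\tau=S_\tau(z-E\beta_\tau),\qquad \beta=\mathrm{Proj}(z-E\beta).
\end{equation}
Both maps are $\gamma$-contractions in $\|\cdot\|$. The first equation gives $\|\beta_\tau\|_\infty\le a$ and $\|\beta_\tau-\beta_{\tau'}\|\le a\sqrt K|\tau-\tau'|$. It also gives $\beta_\tau=0$ for $\tau\ge1$, and $\ip z{\beta_\tau}=\|\beta_\tau\|_H^2+\tau\|\beta_\tau\|_1$. Hence the penalized minimum is $\|x\|^2-\|\beta_\tau\|_H^2$, and Lagrange duality yields
\begin{equation}\label{eq:dual}
\|x\|^2-Q(\beta)=\min_{\tau\ge0}\bigl(\|\beta_\tau\|_H^2+2\tau\lambda\bigr).
\end{equation}
The minimum is attained at some $\tau\le1$ with $\beta_\tau=\beta$. In particular $\|\beta\|\le a\sqrt K$. If $\nu\le1$, both sides of \eqref{eq:dual} lie in $[0,2]$ by \eqref{eq:surrogate}, so also $\|\beta\|\le\sqrt{2a}$.

\textbf{Trial codes:} A \emph{word} is a finite sequence $\omega=(x,\tau_1,\dots,\tau_k)$ with $x\in\B$, $k\ge0$ and thresholds $\tau_i\ge0$. For words starting with $x$, define recursively
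\[
b(x)=0,\qquad v(\omega)=D^\top x-Eb(\omega),\qquad b(\omega,\tau)=S_\tau v(\omega).
\]
By induction, all coordinates of these vectors lie in $[-a,a]$. We regard the thresholds as part of the input, so that they add nothing to the complexity of the class.

\begin{lem}\label{lem:coord}
For all words $\omega_1,\dots,\omega_N$,
\[
\E\sup_{D\in\cD}\max_{j\le K}\Bigl|\sum_{i=1}^N\sigma_iv_j(\omega_i)\Bigr|\le a\sqrt N .
\]
\end{lem}
\begin{proof}
Let $\varrho\le aN$ be the supremum of the left side over all $N$-tuples of words. If $\omega_i$ starts with $x_i$, then
\[
\Bigl|\sum_i\sigma_iv_j(\omega_i)\Bigr|\le\Bigl\|\sum_i\sigma_ix_i\Bigr\|+\gamma\max_l\Bigl|\sum_i\sigma_ib_l(\omega_i)\Bigr|.
\]
We can write $b_l(\omega_i)=\varphi_i(v_l(\omega_i'))$, where $\omega_i'$ is a word and $\varphi_i$ is a soft threshold or the zero map. Neither depends on $D$ or $l$. As $\varphi_i$ is odd, the absolute value can be replaced by a supremum over the symmetric class $\{\pm v_l\}$. The contraction principle states that $\E\sup_f\sum_i\sigma_i\varphi_i(f_i)\le\E\sup_f\sum_i\sigma_if_i$ for $1$-Lipschitz maps $\varphi_i$ \cite[Lemma 26.9]{SB}. It gives $\varrho\le\sqrt N+\gamma\varrho$.
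\end{proof}

The next lemma converts such a bound into a uniform cover.

\begin{lem}\label{lem:fat}
Let $\Omega$ be finite, $r\ge1$ and $\cF\subset[-r,r]^\Omega$. Suppose that $\E\sup_f\sum_{i\le N}\sigma_if(\omega_i)\le r\sqrt N$ for all distinct $\omega_1,\dots,\omega_N\in\Omega$. Then for $0<\eta\le1$, the class has an $\eta$-cover in the supremum norm of log-cardinality at most $Cr^2\eta^{-2}\ln^2(2r|\Omega|/\eta)$.
\end{lem}
\begin{proof}
A set of $N$ points shattered with margin $\eta/4$ satisfies $N\eta/4\le r\sqrt N$. So the fat-shattering dimension $F$ at this scale is at most $16r^2/\eta^2$. By \cite[Theorem 12.8]{AB}, the logarithm of the covering number is at most $C(1+F)\ln^2(2r|\Omega|/\eta)$.
\end{proof}

Covering all $K$ coordinates to precision $\epsilon/\sqrt K$ would cost $K^2/\epsilon^2$. Sums over the coordinates are much cheaper. Call a pair of maps $\phi:\cF\to\R$ and $\ell:\cF\to[0,\infty)$ a \emph{query} if, for every $\eta>0$, there is a map $\phi_\eta:\R^\Omega\to\R$ with
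\[
|\phi_\eta(f')-\phi(f)|\le\eta\,\ell(f)\qquad\text{whenever }f\in\cF\text{ and }\|f'-f\|_\infty\le\eta .
\]

\begin{lem}\label{lem:sums}
Let $0<\delta\le1$ and $B\ge1$. Suppose that $\cF\subset\R^\Omega$ has $\eta$-covers in the supremum norm of log-cardinality at most $B/\eta^2$ for all $\eta\in[\delta/(14K),1]$. Let $\mathcal Q$ be a finite nonempty set of queries. There is a set $\mathcal A\subset\R^{\mathcal Q}$ with
\[
\ln|\mathcal A|\le CKB\delta^{-2}\ln^2(2K)\ln(2|\mathcal Q|)
\]
such that, for all $f_1,\dots,f_K\in\cF$, some element of $\mathcal A$ approximates $\sum_j\phi(f_j)$ within $\delta(\sum_j\ell(f_j)^2)^{1/2}$ simultaneously for all $(\phi,\ell)\in\mathcal Q$.
\end{lem}

For the unsquared error we also need to cover distances to subspaces.

\begin{lem}\label{lem:subspace}
Let $\cF$ consist of the functions $x\mapsto\operatorname{dist}(x,\mathcal V)$ on $\B$, where $\mathcal V$ is a subspace of dimension at most $K$. Then $\ln\cN_n(\cF,\epsilon)\le CK\epsilon^{-2}\ln^3(2nK/\epsilon)$ for $0<\epsilon\le1$.
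\end{lem}

Lemmas~\ref{lem:sums} and~\ref{lem:subspace} are proved in the appendix.

\section{Sample Complexity of Smooth Sparse Coding}\label{sec:main}
In this section we bound covering numbers and deduce generalization bounds from them. The classes of interest are
\[
\cF_1=\{e_D:D\in\cD\},\qquad\cF_2=\{e_D^2:D\in\cD\},\qquad
\cG=\{(x,y)\mapsto\ip{\Pi_Dx}y:D\in\cD\},
\]
with $x,y\in\B$. The class $\cG$ is needed in Section~\ref{sec:normalized}. Recall the quantity $\nu$ from \eqref{eq:nu}.

\begin{thm}\label{thm:cover}
Let $0<\epsilon\le1$. For all $d$ and $\lambda$, the bound
\[
\ln\cN_n(\cF,\epsilon)\le C_\gamma\,\frac K{\epsilon^2}\,\ln^8\frac{2nK}\epsilon
\]
holds in each of the following cases: (i) $\cF=\cF_2$ and $\epsilon\ge2\nu$; (ii) $\cF=\cG$ and $\epsilon\ge10\sqrt\nu$; (iii) $\cF=\cF_1$ and $s=K-1$.
\end{thm}

\begin{proof}
In all three cases $\nu\le1$. Fix $x_1,\dots,x_n,y_1,\dots,y_n\in\B$ and set
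\[
\epsilon_0=\frac\epsilon{10},\qquad\zeta=\frac{\epsilon_0}{3a},\qquad\xi=\frac\zeta{a\sqrt K},\qquad
\theta=\frac{\epsilon_0^2}\lambda,\qquad T=\lceil a\ln(1/\xi)\rceil,\qquad L=\ln\frac{2nK}\epsilon .
\]
Then $\gamma^Ta\sqrt K\le\zeta$. Let $\cT=\xi\mathbb Z\cap[0,a+\xi]$. Let $\Omega$ consist of the words that start with some $x_i$ or $y_i$ and have at most $T$ thresholds, all in $\cT$. We have $\ln|\Omega|\le C_\gamma L^2$.

\emph{Step 1: a short list of estimates.} We construct a set $\mathcal A$ with $\ln|\mathcal A|\le C_\gamma K\epsilon^{-2}L^8$ such that, for each $D\in\cD$, one element of $\mathcal A$ supplies estimates of
\begin{enumerate}
\item[(a)] $\|b-b'\|_H$, within $\zeta$;
\item[(b)] $\|b\|^2-\|S_tb\|^2$, within $\zeta\|b-S_tb\|$;
\item[(c)] $\ip{DS_\theta b}{y_i}$, within $\zeta(\|b\|+\|D_{J(b)}^\top y_i\|)$.
\end{enumerate}
Here $b=b(\omega)$ and $b'=b(\omega')$, and the estimates hold for all $\omega,\omega'\in\Omega$, $t\in\cT$ and $i\le n$. The set $J(b)$ is the support of $S_\theta b$, and $D_J$ is the submatrix with columns in $J$.

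Apply Lemma~\ref{lem:sums} to the class of all coordinate functions $v_j|_\Omega$, for $D\in\cD$ and $j\le K$, with $\delta=\zeta/(36\sqrt a)$. By Lemmas~\ref{lem:coord} and~\ref{lem:fat} we may take $B=C_\gamma L^4$. If $f=v_j|_\Omega$ and $\omega$ starts with $x$, then
\[
b_j(\omega,\tau)=S_\tau f(\omega),\qquad (Hb(\omega))_j=b_j(\omega)+f(x)-f(\omega),\qquad\ip{d_j}{y_i}=f(y_i).
\]
Thus the $j$th coordinate of each of $b$, $S_\theta b$, $b-b'$, $H(b-b')$ and $D^\top y_i$ has the form $u(f)$, where $u:\R^\Omega\to\R$ is $6$-Lipschitz in the supremum norm and does not depend on $D$ or $j$. If $\|f'-f\|_\infty\le\eta$, the value $\hat u=S_{6\eta}(u(f'))$ satisfies
\[
|\hat u|\le|u(f)|,\qquad|\hat u-u(f)|\le12\eta .
\]
Substituting these values shows that a product $uu'$ is a query with $\ell=12(|u|+|u'|)1_{\{u\ne0\}}$. Likewise $u^2-(S_tu)^2$ is a query with $\ell=24\min(|u|,t)$, because its derivative in $u$ has absolute value $2\min(|u|,t)$.

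This gives (b) and (c). It also gives an estimate $Z$ of $\|b-b'\|_H^2$ with error at most $36\delta\|b-b'\|\le\zeta\|b-b'\|_H$, and then $\sqrt{Z_+}$ satisfies (a). The logarithm of the number of queries is at most $C_\gamma L^2$, so $\mathcal A$ has the stated size.

It remains to approximate the function values using only these estimates, with no further access to $D$. Fix $x=x_i$ and use the notation of Section~\ref{sec:soft}.

\emph{Step 2: the squared error.} By \eqref{eq:fixed}, the trial code $b(x,\tau,\dots,\tau)$ with $T$ thresholds is within $\zeta$ of $\beta_\tau$. So (a), with $b'=0$, determines $\|\beta_\tau\|_H$ within $(1+\sqrt2)\zeta$ for every $\tau\in\cT$. The expression $(\|\beta_\tau\|_H^2+2\tau\lambda)^{1/2}$ is $1$-Lipschitz in $\|\beta_\tau\|_H$. Rounding $\tau\le1$ down to $\cT$ increases it by at most $\sqrt2a\sqrt K\xi=\sqrt2\zeta$. By \eqref{eq:dual}, minimizing over $\cT$ determines $(\|x\|^2-Q(\beta))^{1/2}$ within $4\zeta$. After truncating this estimate at $\sqrt2$, we obtain $Q(\beta)$ within $12\zeta\le\epsilon/2$. Now \eqref{eq:surrogate} proves (i).

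\emph{Step 3: testing the constraint.} For a trial code $b$, put $\Gamma(t)=\|b-S_tb\|$ and
\[
\Psi(t)=\|b\|^2-\|S_tb\|^2-2t\lambda=\Gamma(t)^2+2t(\|S_tb\|_1-\lambda).
\]
By (b) we know $\Psi(t)$ within $\zeta\Gamma(t)$. \emph{Accept} $b$ if this estimate is at most $\zeta^2$ for every $t\in\cT$.

If $\|b\|_1\le\lambda$, then $t(\lambda-\|S_tb\|_1)\ge t\|b-S_tb\|_1\ge\Gamma(t)^2$. The estimate is then at most $-\Gamma(t)^2+\zeta\Gamma(t)\le\zeta^2$, so $b$ is accepted.

Conversely, let $b$ be accepted and lie at distance $\Delta>0$ from $\cS_\lambda$. Its projection threshold $t^*\le a$ satisfies $\Gamma(t^*)=\Delta$ and $\Psi(t^*)=\Delta^2$. The derivative $\Psi'(t)=2(\|S_tb\|_1-\lambda)$ is $2K$-Lipschitz and vanishes at $t^*$. Rounding $t^*$ down to $t\in\cT$ gives $\Psi(t)\ge\Delta^2-K\xi^2\ge\Delta^2-\zeta^2$ and $\Gamma(t)\le\Delta$. Hence $\Delta^2-\zeta^2-\zeta\Delta\le\zeta^2$, that is, $\Delta\le2\zeta$.

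\emph{Step 4: choosing the thresholds.} Start from the word $(x)$. Given the current word $\omega$, append the least $\tau\in\cT$ for which $b(\omega,\tau)$ is accepted, and do this $T$ times. Let $\tau^*\le a$ be the projection threshold of $v=v(\omega)$. By Step 3 the first grid point at or above $\tau^*$ is accepted, so $\tau$ exists and $\tau\le\tau^*+\xi$.

If $\tau\ge\tau^*$, then $\|S_\tau v-\mathrm{Proj}(v)\|\le\sqrt K\xi\le\zeta$. If $\tau<\tau^*$, the identity $S_tS_\tau=S_{t+\tau}$ gives $\mathrm{Proj}(S_\tau v)=\mathrm{Proj}(v)$, so $\|S_\tau v-\mathrm{Proj}(v)\|\le2\zeta$ by Step 3. In either case \eqref{eq:fixed} yields
\[
\|b(\omega,\tau)-\beta\|\le2\zeta+\gamma\|b(\omega)-\beta\| .
\]
The final word is determined by the estimates alone, and its trial code $b$ satisfies
\begin{equation}\label{eq:close}
\|b-\beta\|\le2a\zeta+\gamma^Ta\sqrt K\le\epsilon_0 .
\end{equation}

\emph{Step 5: the projection.} In case (ii) we have $\nu\le\epsilon_0^2$. Let $J=\{j:\max(|b_j|,|\beta_j|)>\theta\}$. Each $j\in J$ has $|\beta_j|>\theta/2$ or $|b_j-\beta_j|>\theta/2$. Therefore
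\[
|J|\le2\lambda/\theta+4\epsilon_0^2/\theta^2=6\lambda^2/\epsilon_0^2,
\]
and \eqref{eq:split} gives $\|D_J\|^2\le2+\nu|J|/\lambda^2\le8$. Consequently $\|DS_\theta b-DS_\theta\beta\|\le\sqrt8\epsilon_0$. The vector $\beta-S_\theta\beta$ has $L_\infty$ norm at most $\theta$ and $L_1$ norm at most $\lambda$, so $\|D(\beta-S_\theta\beta)\|^2\le2\theta\lambda+\nu\le3\epsilon_0^2$. Together with \eqref{eq:surrogate}, this gives
\[
\|DS_\theta b-\Pi_Dx\|\le(\sqrt8+\sqrt3+\sqrt2)\epsilon_0\le6\epsilon_0 .
\]
Since $J(b)\subset J$ and $\|b\|\le\sqrt{2a}+1$, the error in (c) is at most $\zeta(\sqrt{2a}+4)\le2\epsilon_0$. So $\ip{\Pi_Dx_i}{y_i}$ is determined within $8\epsilon_0\le\epsilon$, which proves (ii).

\emph{Step 6: the unsquared error.} In case (iii) we have $H=D^\top D$ and $D\beta=\Pi_Dx$. For $\tau=0$, the vector $D\beta_0$ is the orthogonal projection of $x$ onto the span of $D$. Hence
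\[
e_D(x)=\bigl(\operatorname{dist}(x,\operatorname{span}D)^2+\|\beta_0-\beta\|_H^2\bigr)^{1/2}.
\]
Apply (a) to the code in \eqref{eq:close} and to $b(x,0,\dots,0)$. This determines $\|\beta_0-\beta\|_H$ within $\zeta+\sqrt2(\zeta+\epsilon_0)\le\epsilon/2$. Taking the product of $\mathcal A$ with an $(\epsilon/2)$-cover from Lemma~\ref{lem:subspace} proves (iii).
\end{proof}

We now turn to generalization. Define
\[
V=K\ln^{10}(2nK),\qquad W=dK\ln(2+\lambda n),
\]
so that the bound of \cite{BYL} has order $\sqrt{W/n}$, and let
\[
U_2=V+\nu^2W,\qquad
U_1=\begin{cases}V,&s=K-1,\\ \sqrt{VW}+\nu W,&s<K-1.\end{cases}
\]

\begin{thm}\label{thm:slow}
Let $q\in\{1,2\}$ and $t>0$. With probability at least $1-e^{-t}$, every $D\in\cD$ satisfies
\[
\bigl|\cE^{(q)}_\PP(D)-\cE^{(q)}_{\PP_n}(D)\bigr|\le|\cK_h|_1\left(C_\gamma\sqrt{\frac{U_q}n}+\sqrt{\frac t{2n}}\right).
\]
For $q=2$ the statement also holds with $\sqrt{U_2/n}$ replaced by $\sqrt{V/n}+\nu$.
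\end{thm}

The theorem is a consequence of the covering number bounds and the truncated form of Dudley's inequality (see \cite{SST}), which we state for the class $\cF\cup(-\cF)$.

\begin{lem}\label{lem:dudley}
For a class $\cF$ of $[-1,1]$-valued functions, points $z_1,\dots,z_N$ with $N\le n$, and $\alpha>0$,
\[
\E\sup_{f\in\cF}\Bigl|\sum_{i=1}^N\sigma_if(z_i)\Bigr|\le CN\alpha+C\sqrt N\int_{\min(\alpha,1)}^1\sqrt{\ln(2\cN_n(\cF,\epsilon))}\,d\epsilon .
\]
\end{lem}

We say that $\cF$ has \emph{complexity} $U$ if the left side is at most $\sqrt{UN}$ for all $N\le n$ and all points.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $\alpha=n^{-1/2}$. For $\epsilon\ge\alpha$, Lemma~\ref{lem:param} with $\delta=\epsilon^2/2$ bounds the logarithms of the covering numbers of $\cF_1$, $\cF_2$ and $\cG$ by $2W$. Use this bound below the scales $2\nu$ and $10\sqrt\nu$ in Theorem~\ref{thm:cover}, and use that theorem above them. We find that
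\begin{equation}\label{eq:complexities}
\cF_2\text{ has complexity }C_\gamma U_2,\qquad\cG\text{ has complexity }C_\gamma(V+\nu W).
\end{equation}
If $s=K-1$, part (iii) shows in the same way that $\cF_1$ has complexity $C_\gamma V$. Otherwise, taking square roots turns an $\epsilon^2$-cover of $\cF_2$ into an $\epsilon$-cover of $\cF_1$. Split the integral at $\epsilon_1=\max\{\sqrt{2\nu},(V/W)^{1/4}\}$. It is at most $C_\gamma(\epsilon_1\sqrt W+\sqrt V/\epsilon_1)\le C_\gamma\sqrt{U_1}$. So $\cF_1$ has complexity $C_\gamma U_1$ in both cases.

By homogeneity assume $|\cK_h|_1=1$. Multiplication by a fixed $[0,1]$-valued function does not increase covering numbers, so the same bounds hold for $\kappa\cF_q$. Symmetrization bounds the expected uniform deviation by $C_\gamma\sqrt{U_q/n}$, and the bounded differences inequality contributes $\sqrt{t/(2n)}$. For the last claim take $\alpha=\max(2\nu,n^{-1/2})$ and use only Theorem~\ref{thm:cover}(i).
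\end{proof}

For an over-complete example, recall that $K$ random unit vectors have pairwise inner products $O(\sqrt{\ln K/d})$ with high probability. So $\cD$ is nonempty for $\gamma=1/2$, $s\asymp\sqrt{d/\ln K}$ and $K>d$ polynomial in $d$. If $\lambda\le d^{1/5}$, then $\nu\to0$ as $d\to\infty$. For large $d$, any fixed accuracy in the squared error is therefore reached with $\tilde O(K)$ samples, where the earlier bounds require at least order $dK$.

Allowing a factor $1.1$ in front of the empirical error, as in \cite{BYL}, gives a fast rate for the squared error.

\begin{thm}\label{thm:fast}
For $t>0$, with probability at least $1-e^{-t}$, every $D\in\cD$ satisfies
\[
\cE^{(2)}_\PP(D)\le1.1\,\cE^{(2)}_{\PP_n}(D)+C_\gamma|\cK_h|_1\,\frac{U_1\ln^3(2n)+t}n .
\]
\end{thm}
\begin{proof}
We use \cite[Theorem 1]{SST} for the square loss. It states that if a class of $[0,1]$-valued functions has complexity $U\ge1$, then with probability at least $1-e^{-t}$ all its members satisfy
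\[
\PP f^2\le\PP_nf^2+C\bigl(\sqrt{r\,\PP_nf^2}+r\bigr),\qquad r=(U\ln^3(2n)+t)/n .
\]
Assume $|\cK_h|_1=1$ and apply this to $\sqrt\kappa\,\cF_1$, which has complexity $C_\gamma U_1$ by the previous proof. Finally, $C\sqrt{r\,\PP_nf^2}\le0.1\,\PP_nf^2+2.5\,C^2r$.
\end{proof}

\section{Smooth Sparse Coding with Normalized Weights}\label{sec:normalized}
We now consider the objective that defines smooth sparse coding in \cite[Equation (1)]{BYL}. Let $k(x,x')\in[0,1]$ be measurable with $k(x,x)=1$. Gaussian and tricube kernels of any distance and any bandwidth are examples. The empirical objective is
\[
R_n(D)=\frac1n\sum_{i=1}^n\min_{\beta\in\cS_\lambda}\sum_{j=1}^n\hat w_{ij}\|X_j-D\beta\|^2,
\qquad\hat w_{ij}=\frac{k(X_i,X_j)}{\sum_lk(X_i,X_l)} .
\]
With $p(x)=\int k(x,x')\,d\PP(x')$ and $w(x,x')=k(x,x')/p(x)$, its population counterpart is
\[
R(D)=\int\min_{\beta\in\cS_\lambda}\int w(x,x')\|x'-D\beta\|^2\,d\PP(x')\,d\PP(x).
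\]
The kernel enters through two numbers,
\[
M=\int\frac{d\PP(x)}{p(x)},\qquad A=\operatorname*{ess\,sup}_{x'}\int w(x,x')\,d\PP(x).
\]
We assume $M<\infty$; then $1\le A\le M$. The number $M$ is an effective count of neighborhoods. The number $A$ is the $L_1$ norm of the normalized kernel, a population form of the constant in Stone's condition for local averaging \cite{Stone}.

\begin{thm}\label{thm:normalized}
Let either $\cD'=\cD$ and $U=C_\gamma(V+\nu W)$, or $\cD'=\cD_{\rm all}$ and $U=CdK\ln(2+\lambda)$. Then
\[
\E\sup_{D\in\cD'}|R_n(D)-R(D)|\le C\left(\sqrt{\frac{U+\min(AU,M)}n}+\frac Mn\right).
\]
\end{thm}

\begin{proof}
In both cases the classes $\cF_2$ and $\cG$, formed with $\cD'$, have complexity $U\ge1$. For $\cD$ this follows from \eqref{eq:complexities} if $\nu\le1$, and from the case of $\cD_{\rm all}$ if $\nu>1$. For $\cD_{\rm all}$ it follows from Lemmas~\ref{lem:param} and~\ref{lem:dudley} with $\alpha\to0$, since $\int_0^1\sqrt{\ln(1+4\lambda/\epsilon^2)}\,d\epsilon\le C\sqrt{\ln(2+\lambda)}$.

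\emph{Step 1: local means.} Put $m(x)=\int w(x,x')x'\,d\PP(x')$, $m_i=m(X_i)$ and $\hat m_i=\sum_j\hat w_{ij}X_j$. Let $\psi_D(y)=\|y\|^2-e_D(y)^2$. The data have norm one, so expanding the squares gives
\begin{equation}\label{eq:psi}
R(D)=1-\int\psi_D(m(x))\,d\PP(x),\qquad R_n(D)=1-\frac1n\sum_i\psi_D(\hat m_i).
\end{equation}
The $m_i$ are independent and identically distributed in $\B$. By symmetrization, replacing the integral by $\frac1n\sum_i\psi_D(m_i)$ costs at most $C\sqrt{U/n}$ in expected supremum. It remains to bound $\E Z$, where
\[
Z=\sup_D\Bigl|\frac1n\sum_i\bigl(\psi_D(\hat m_i)-\psi_D(m_i)\bigr)\Bigr|.
\]

\emph{Step 2: linearization.} Put $\Delta_i=\hat m_i-m_i$, $\pi_i=1/(np(X_i))$ and
\[
u_i=\frac1n\sum_{j\ne i}w(X_i,X_j)(X_j-m_i),\qquad\alpha_i=1-\frac1n\sum_{j\ne i}w(X_i,X_j).
\]
Given $X_i$, the summands of $u_i$ are independent and centered, and $\alpha_i$ has mean $1/n\le\pi_i$. We have $w(x,\cdot)\le1/p(x)$ and $\int w(x,x')\|x'-m(x)\|^2d\PP(x')\le1$. Hence
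\[
\E[\|u_i\|^2\mid X_i]\le\pi_i,\qquad\E[\alpha_i^2\mid X_i]\le2\pi_i,\qquad\E\pi_i=M/n .
\]
Dividing the identity $\sum_jk(X_i,X_j)(X_j-\hat m_i)=0$ by $np(X_i)$ gives
\[
\Delta_i-u_i=\alpha_i\Delta_i+\pi_i(X_i-\hat m_i).
\]
As $\|\Delta_i\|\le2$, it follows that $\|\Delta_i\|^2\le\|\Delta_i\|(\|u_i\|+2|\alpha_i|)+4\pi_i$. Therefore $\|\Delta_i\|^2\le(\|u_i\|+2|\alpha_i|)^2+8\pi_i$. Using the identity again with the Cauchy--Schwarz inequality, we get
\[
\E\|\Delta_i\|^2+\E\|\Delta_i-u_i\|\le CM/n .
\]
The gradient of $\psi_D$ is $2\Pi_D$, which is $2$-Lipschitz and has norm at most $2$ on $\B$. This yields two bounds,
\begin{equation}\label{eq:two}
\E Z\le C\sqrt{\frac Mn},\qquad
\E Z\le2\,\E\sup_D\Bigl|\frac1n\sum_i\ip{\Pi_Dm_i}{u_i}\Bigr|+\frac{CM}n .
\end{equation}

\emph{Step 3: decoupling.} We use the standard random partition argument. Let $I$ be a uniformly random subset of $\{1,\dots,n\}$ and put $u(x)=\frac1n\sum_{j\notin I}w(x,X_j)(X_j-m(x))$. A pair $i\ne j$ has $i\in I$ and $j\notin I$ with probability $1/4$. By Jensen's inequality, the expected supremum in \eqref{eq:two} is at most
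\[
4\,\E\sup_D\Bigl|\frac1n\sum_{i\in I}\ip{\Pi_Dm(X_i)}{u(X_i)}\Bigr| .
\]
Let $\bar u(x)$ be the projection of $u(x)$ onto $\B$. Then $\|u-\bar u\|\le\|u\|^2$ and $\E\int\|u\|^2d\PP\le M/n$. Condition on $I$ and $(X_j)_{j\notin I}$. Replace $u$ by $\bar u$, symmetrize using the complexity of $\cG$, and replace $\bar u$ by $u$ in the resulting integral. This bounds the last display by
\[
C\sqrt{\frac Un}+\frac{CM}n+4\,\E\sup_D\Bigl|\frac1n\sum_{j\notin I}G_D(X_j)\Bigr|,
\qquad G_D(x')=\int w(x,x')\ip{\Pi_Dm(x)}{x'-m(x)}\,d\PP(x).
\]

\emph{Step 4: the kernel norm.} We have $\int G_D\,d\PP=0$. Let $g(x')=\int w(x,x')\,d\PP(x)$, so that $\int g\,d\PP=1$ and $g\le A$ almost surely. Given $X_j$, draw $Y_j$ from the law $w(x,X_j)\,d\PP(x)/g(X_j)$, or from $\PP$ if $g(X_j)=0$. Then
\[
G_D(X_j)=\int_0^A1_{\{g(X_j)>r\}}\,dr\ \cdot\ \E\bigl[\ip{\Pi_Dm(Y_j)}{X_j-m(Y_j)}\bigm|X_j\bigr].
\]
Symmetrize, and move the integral and the conditional expectation outside the supremum. Since $\|X_j-m(Y_j)\|\le2$, the complexity of $\cG$ and Markov's inequality $\PP(g>r)\le1/r$ give
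\[
\E\sup_D\Bigl|\frac1n\sum_{j\notin I}G_D(X_j)\Bigr|
\le\frac4n\int_0^A\E\sqrt{U\,\#\{j:g(X_j)>r\}}\,dr
\le\frac4n\int_0^A\sqrt{\frac{Un}r}\,dr=8\sqrt{\frac{AU}n}.
\]
Thus $\E Z\le C(\sqrt{AU/n}+M/n)$. Combining this with the first bound in \eqref{eq:two} completes the proof.
\end{proof}

\section{Lower Bounds}
The next theorem shows that, for $s=K-1$, Theorems~\ref{thm:slow} and~\ref{thm:normalized} are tight up to logarithmic factors in the stated ranges. The first two constructions adapt the paired perturbations used for quantization in \cite{BLL}.

\begin{thm}\label{thm:lower}
Let $\lambda\ge1$ and $d\ge2K+2$.
\begin{enumerate}
\item[(i)] If $\kappa$ is constant, there is a law $\PP$ such that, for $q=1,2$,
\[
\E\sup_{D\in\cD}\bigl(\cE^{(q)}_\PP(D)-\cE^{(q)}_{\PP_n}(D)\bigr)\ge c\,|\cK_h|_1\min\{1,\sqrt{K/n}\}.
\]
\item[(ii)] For all $A_0\ge1$ and $M_0\ge2K$, there are a symmetric kernel $k$ and a law $\PP$ with $A\le A_0$ and $M\le M_0$ such that
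\[
\E\sup_{D\in\cD}|R_n(D)-R(D)|\ge c\min\left\{1,\ \sqrt{\frac{\min(A_0K,M_0)}n}+\frac{M_0}n\right\}.
\]
Moreover, for every estimator $\hat D\in\cD_{\rm all}$, some such pair $(k,\PP)$ gives $\E R(\hat D)-\inf_\cD R\ge c\min\{1,\sqrt{\min(A_0K,M_0)/n}\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $2K$ orthonormal vectors $o_l$, indexed by $l=(j,\pm)$ with $j\le K$. Any $K$ of them form a dictionary in $\cD$.

\emph{Part (i).} Let $\PP$ be uniform on the $o_l$, and let $N_l$ be the sample counts. Let $D$ contain the more frequent vector of each pair. Then
\[
(\PP-\PP_n)e_D^q=\frac1{2n}\sum_j|N_{j,+}-N_{j,-}| .
\]
The count $N=N_{j,+}+N_{j,-}$ is binomial with mean $n/K$. The inequalities of Khintchine and H\"older give
\[
\E|N_{j,+}-N_{j,-}|\ge c\,\E\sqrt N\ge c\,\frac{(\E N)^{3/2}}{(\E N^2)^{1/2}}\ge c\,\frac{n/K}{\sqrt{1+n/K}},
\]
which proves (i).

\emph{Part (ii), the square root term.} Let $A'=\min(A_0,M_0/(2K))$ and $\delta=\frac15\min(1,\sqrt{A'K/n})$. For $\sigma\in\{\pm1\}^K$, put $c_{j,\pm}=\frac12\pm\sigma_j\delta$. The law $\PP_\sigma$ consists of $2K$ groups of equal mass. In group $l$, a fraction $1/A'$ of the mass lies on the \emph{hub} $\{o_l,-o_l\}$, with conditional mean $c_lo_l$. The rest is uniform on two antipodal arcs of a unit circle orthogonal to all the hubs. Arcs of different groups are disjoint. Set $k(x,x')=1$ if $x=x'$, or if the two points are in the same group and at least one is in its hub. Set $k(x,x')=0$ otherwise.

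With $g$ as in the previous proof, direct computation in group $l$ gives
\[
\begin{array}{llll}
\text{on the arcs:}&p=1/(2KA'),&g=1/A',&m=c_lo_l,\\[2pt]
\text{on the hub:}&p=1/(2K),&g=A'-1+1/A',&m=c_lo_l/A'.
\end{array}
\]
So $A\le A'\le A_0$ and $M\le2KA'\le M_0$.

Let $P_D$ be the orthogonal projection onto the span of $D$, and let $r_l=\|P_Do_l\|^2$. Then $0\le r_l\le1$, $\sum_lr_l\le K$ and $\psi_D(y)\le\|P_Dy\|^2$. By \eqref{eq:psi},
\[
R(D)\ge1-\frac{\chi}{2K}\sum_lc_l^2r_l,\qquad\chi=1-\frac1{A'}+\frac1{A'^3}\ge\frac12 .
\]
Since $\lambda\ge1$, equality holds for the dictionary with columns $o_{j,\sigma_j}$. As $c_{j,\pm}^2=\frac14+\delta^2\pm\sigma_j\delta$, we obtain
\[
R(D)-\inf_\cD R\ge\frac\delta{4K}\sum_j\bigl(1-\sigma_j(r_{j,+}-r_{j,-})\bigr).
\]
Flipping $\sigma_j$ affects only two hubs, of total mass $1/(KA')$. In each it moves a Bernoulli parameter by $\delta$ inside $[5/8,7/8]$. The Kullback--Leibler divergence between the laws of the two samples is therefore at most $10n\delta^2/(KA')\le2/5$. By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $\sigma$ and any estimator, it follows that $\E\,\sigma_j(r_{j,+}-r_{j,-})\le1/2$. Hence the expected excess risk is at least $\delta/8$ for some $\sigma$.

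This proves the claim about estimators. The excess risk of a minimizer of $R_n$ over $\cD$ is at most twice the uniform deviation, so the expected deviation is at least $\delta/16$ for some $\sigma$.

\emph{Part (ii), the term $M_0/n$.} Fix $D\in\cD$ and let $N=\lfloor M_0\rfloor$. Choose distinct unit vectors $x_1,\dots,x_N$ with $\ip{x_l}{d_1}\ge1/2$. Let $\PP$ be uniform on the points $\pm x_l$, and let $k(x,x')=1_{\{x'=\pm x\}}$. Then $A=1$, $M=N$ and $m=0$, so $R(D)=1$. Since $\psi_D(y)\ge\ip y{d_1}^2$ on $\B$,
\[
R(D)-R_n(D)\ge\frac1n\sum_i\ip{\hat m_i}{d_1}^2 .
\]
Conditionally on the counts, each pair $\{\pm x_l\}$ that occurs in the sample contributes at least $1/(4n)$ to the expectation of the right side. The expected number of such pairs is $N(1-(1-1/N)^n)\ge c\min(N,n)$. Choosing whichever construction gives the larger bound proves (ii).
\end{proof}

\section{Discussion and Future work}
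Incoherence is imposed in \cite{BYL} so that codes can be computed quickly. Our results show that it also has a statistical benefit: a sufficiently incoherent dictionary can be learned from a number of samples nearly linear in its number of atoms, whatever the dimension. For the normalized objective with $s=K-1$, the worst-case deviation in the range of Theorem~\ref{thm:lower} is $\min\{1,\sqrt{\min(AK,M)/n}+M/n\}$ up to logarithmic factors. The $L_1$ norm of the normalized kernel thus enters through its square root, and a logarithmic dependence is impossible for this objective.

Several questions remain. We have not optimized the powers of the logarithms, and our constants are polynomial in $1/(1-\gamma)$, so parameter counting remains preferable in low dimension. Theorem~\ref{thm:slow} gives no gain when $\nu\ge1$. For $s<K-1$ we do not know whether the terms involving $\nu$, or the factor $\sqrt d$ for the unsquared error, are necessary. Finally, our bounds concern optimal codes, and it would be useful to extend them to the hard-thresholded codes produced by marginal regression.

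\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:sums}}
Let $r=\lceil\log_4K\rceil$ and $\eta_l=2^{-l}\delta/(7\sqrt r)$ for $0\le l\le r$. These scales lie in $[\delta/(14K),1]$. Fix a cover at each scale. Given $f_1,\dots,f_K$, let $f_j^l$ be an element of the $l$th cover within $\eta_l$ of $f_j$. Let $I_{jl}$ be independent Bernoulli variables with means $4^{-l}$. For a query $(\phi,\ell)$, put $\Gamma^2=\sum_j\ell(f_j)^2$ and
\[
Z=\sum_j\phi_{\eta_0}(f_j^0)+\sum_{l=1}^r4^l\sum_jI_{jl}\bigl(\phi_{\eta_l}(f_j^l)-\phi_{\eta_{l-1}}(f_j^{l-1})\bigr).
\]
The expectation telescopes to $\sum_j\phi_{\eta_r}(f_j^r)$, so the bias is at most $\eta_r\sqrt K\,\Gamma\le\eta_0\Gamma$. The variance is at most
\[
\sum_{l=1}^r4^l(3\eta_l)^2\Gamma^2=9r\eta_0^2\Gamma^2 .
\]
By Chebyshev's inequality, with probability at least $3/4$ the error of $Z$ is at most $(1+6\sqrt r)\eta_0\Gamma\le\delta\Gamma$.

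The values of $Z$ for all queries are determined by a single bit string. It lists the $I_{jl}$, the indices of the $f_j^0$, and the indices of $f_j^l$ and $f_j^{l-1}$ whenever $I_{jl}=1$. Its expected length is at most
\[
Kr+CK\sum_{l=0}^r4^{-l}B/\eta_l^2\le CKBr^2/\delta^2 .
\]
Repeat the construction independently $N$ times, where $N$ is the least odd integer above $8\ln(4|\mathcal Q|)$, and take the median for each query. By Hoeffding's inequality, some median fails with probability at most $|\mathcal Q|e^{-N/8}\le1/4$. By Markov's inequality, the total length exceeds twice its expectation with probability at most $1/2$. Some string of length at most $CNKBr^2/\delta^2$ therefore answers every query to the required accuracy. Let $\mathcal A$ consist of the vectors of medians decoded from strings of at most this length. \qed

\subsection{Proof of Lemma~\ref{lem:subspace}}
Let $P$ be the orthogonal projection onto $\mathcal V$, and let $G$ be a standard Gaussian vector in $\R^d$. Then
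\[
\operatorname{dist}(x,\mathcal V)=\sqrt{\pi/2}\ \E_G|\ip Gx-\ip{PG}x| .
\]
Put $r=\sqrt K+\sqrt{\ln n}$. Gaussian concentration gives
\[
\E(\|PG\|-r)_+\le\int_{\sqrt{\ln n}}^\infty e^{-u^2/2}\,du\le C/\sqrt n .
\]
So replacing $PG$ by its projection onto the ball of radius $r$ changes the function by at most $C/\sqrt n$, uniformly in $\mathcal V$ and $x\in\B$. For $N\le n$ points, Jensen's inequality and the contraction principle for fixed $G$ give
\[
\E\sup_{\mathcal V}\sum_{i\le N}\sigma_i\operatorname{dist}(x_i,\mathcal V)
\le\frac{CN}{\sqrt n}+C\,\E_G\E_\sigma\sup_{\|y\|\le r}\sum_{i\le N}\sigma_i|\ip G{x_i}-\ip y{x_i}|
\le Cr\sqrt N .
\]
The claim now follows from Lemma~\ref{lem:fat}. \qed

\end{document}
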